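# Data-Driven Path Recovery from Short Traces with Unknown Positions and Speeds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-driven smoothing rests on the premise that many noisy, partial traces determine the underlying path. We find the rate at which they do so when every trace is short, starts at an unknown position, and has its own unknown constant speed factor. The path is a closed curve in $\mathbb R^D$, $D\ge2$, drawn from a Gaussian model of smoothness $\beta\ge2$. Each of $N$ traces has a fixed number $m\ge12$ of fixes, taken at recorded, uniformly random times.

For every $\varepsilon>0$, we recover the path with error $N^{-\beta/(6\beta+3)+\varepsilon}$. This holds for any independent mean-zero noise of bounded variance, and for an unknown but suitably spread distribution of positions and speeds. With Gaussian noise, uniform positions and a smooth speed density, no method has a better exponent. Hiding the positions and speeds therefore cubes the number of traces needed, up to subpolynomial factors. Our main tool is a delay embedding theorem that holds in expectation and uses only three noisy fixes.

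**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Nonparametric statistics

**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

**Motivation.** Chazal, Chen, Guibas, Jiang and Sommer [10] proposed to smooth a GPS trajectory using a database of other traces in place of a map. They lift windows of consecutive fixes to delay coordinates and average nearest neighbors there. Their analysis needs windows long enough to be matched to the right place, and vehicles that all move at the same speed. Even then, a bias remains when the traces are not synchronized.

This leaves open a basic question about the paradigm. If traces are too short and noisy to be located accurately, and each vehicle has its own speed, how much does a larger database help? Related deconvolution problems have only logarithmic rates [7, 12], which suggests that it hardly helps. We show that for a typical path with irregular time stamps the error decays polynomially, and we determine the exponent.

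**Input and Output.** The underlying path $f$ is a random closed curve of smoothness $\beta\ge2$. A trace consists of noisy observations of $f(T+Vu)$ at $m$ uniformly random times $u$. The times are recorded. The starting position $T$ and the speed factor $V$ are hidden, and their distribution and the noise law are unknown. A trace may cover an arbitrarily small fixed fraction of the path. The output is an estimate of $f$, against which a query trajectory can then be smoothed.

**Algorithmic Framework.** We never locate an individual trace. Instead we construct *probes*, which are cubic statistics of a trace whose conditional mean is a prescribed function of $(T,V)$. Probes let us reweight the database, in expectation, as if positions and speeds were known to a given resolution. We learn coarse probes from the data alone. After that, knowing the path up to frequency about $J$ gives probes of resolution $1/J$, and these reveal the path up to frequency $J^2$.

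**Analysis.** Under the assumptions of Section 2, traces with twelve fixes give error $N^{-\beta/(6\beta+3)+\varepsilon}$ (Theorem 4.5). For Gaussian noise, uniform positions and a smooth speed density, error $N^{-\beta/(6\beta+3)-\varepsilon}$ is unattainable with any fixed number of fixes (Theorem 4.6). If $(T,V)$ were revealed, the problem would be ordinary regression, with the classical rate $N^{-\beta/(2\beta+1)}$ [23]. The exponent is thus divided by exactly three. Irregular timing matters: with a fixed sampling schedule, the rate is at best polylogarithmic (Proposition 5.2). These results are asymptotic and statistical, and we make no claim about running time.

**Related Work.** Our starting point is [10], which builds on Cao and Krumm [8] and on the embedding theorem of Takens [24]. Rupniewski [22] reconstructs periodic signals from short sample trains with a common spacing. Lo and Khoo [18] recover piecewise linear curves from moments of noisy points.

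The closest statistical work concerns randomly shifted curves. Bigot and Gadat [5] obtain polynomial rates when the shift density is known and not too smooth. Bontemps and Gadat [7] prove a logarithmic worst-case lower bound when it is unknown. For generic signals, multi-reference alignment gives polynomial sample complexity [21]. Dou, Fan and Zhou [11] find sharp rates for band-limited signals, and Al-Ghattas et al. [2] give polynomial upper bounds without band limits. These works observe the whole signal at a common speed. Zehni, Do and Zhao [27] allow segments of a discrete signal. Hirn and Little [14] and Yin, Little and Hirn [26] allow dilations of a fully observed signal, and undo them using the form of the dilation law. To our knowledge, neither a polynomial rate nor a matching lower bound was known for partial traces with an unknown speed distribution.

Several ingredients are borrowed. Learning coordinates from the action of time shifts on delay observables is the idea behind Koopman methods [3]. Recovering phases from local products appears in [15], and synchronization on grids in [1]. Our operator bounds follow [4, 13], and our lower bound uses the covering principle of Yang and Barron [25].

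## 2. PRELIMINARIES

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $D\ge2$ and $\beta\ge2$. The path $f:\mathbb T\to\mathbb R^D$ has coordinates

$$f^d(s)=\sum_{k\in\mathbb Z}a_k\xi^d_ke^{iks},\qquad a_k=\max(1,|k|)^{-\beta-1/2}.\tag{1}$$

The $\xi_k^d$ with $k\ge0$ are independent standard Gaussians, real for $k=0$ and complex otherwise, and $\xi^d_{-k}=\overline{\xi^d_k}$. We write $f_{\le x}$ and $f_{>x}$ for the parts with $|k|\le x$ and $|k|>x$.

Fix an interval $I=[v_-,v_+]\subset(0,1]$. For $z=(t,v)$, write $z(u)=t+vu$. Given $f$, the database consists of $N$ independent, identically distributed traces with the following properties:

1. The hidden pair $(T,V)$ has a density $\rho$ on $\mathbb T\times I$. It lies between two positive constant multiples of $\rho_0(v)$, for some log-concave density $\rho_0$ on $I$. Any density bounded above and below qualifies.
2. The time stamps $u_1,\dots,u_m$ are uniform on $[0,1]$, independent of each other and of $(T,V)$.
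3. We observe the *fixes* $(u_j,Y_j)$, where $Y_j=f(T+Vu_j)+\epsilon_j$. Given $(T,V)$ and the stamps, the $\epsilon_j$ are independent, with mean zero and $\mathbb E|\epsilon_j|^2\le\sigma^2$.

The origin of $\mathbb T$ cannot be identified, so we measure error by
$$\operatorname{dist}(\hat f,f)=\min_{t_0}\|\hat f-f(\cdot+t_0)\|,$$
where $\|\cdot\|$ is the normalized $L^2$ norm.

A kernel $\Phi$ on $[0,1]^p$ and coordinates $d_1,\dots,d_p$ define the statistic $\Phi(u_1,\dots,u_p)\prod_jY_j^{d_j}$. Its conditional mean given $(T,V)=z$ is its *response*,

$$\int\Phi(u)\prod_jf^{d_j}(z(u_j))\,du .$$

Its second moment is at most $(\|f\|_\infty^2+\sigma^2)^p\|\Phi\|_{L^2}^2$. Multiplying statistics of disjoint sets of fixes multiplies their responses.

**Conventions.** The model is fixed and $N\to\infty$. We fix a small $\tau>0$ and let $Q$ be the least power of two with $Q\ge N^\tau$. Constants $c,C$ may depend on the model and on $\tau$.

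- $A\lesssim B$ means $A\le N^{o(1)}B$.
- $A\preceq B$ means $A\le Q^\kappa B$ for large $N$, where $\kappa$ depends only on $\beta,m,D$, and in particular not on $\tau$.
- A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.
- "With high probability" means with probability tending to one.

By standard bounds on Gaussian series [17], with high probability,

$$|\xi_k^d|\le\log(N+|k|),\qquad\|f\|_\infty\lesssim1,\qquad\|f_{>x}\|_\infty\lesssim x^{-\beta}\tag{2}$$

for all $k,d$ and all powers of two $x\le N$. We assume (2) in proving the upper bound.

Let $I'=[v_-/2,2v_+]$ and $I''=[v_-/4,4v_+]$. Fix smooth cutoffs with values in $[0,1]$: $\zeta(v)$ is supported in $I'$ and equals one on $I$, and $\chi(u)$ is supported in $(0,1)$ and equals one on $[1/4,3/4]$. Put $\check\chi(x)=\int\chi(u)e^{ixu}du$. On $\mathbb T\times\mathbb R$ we use the measure $dz=dt\,dv/2\pi$.

## 3. ALGORITHMIC FRAMEWORK

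The estimator uses $\beta$, $I$ and $\tau$, but not $\rho$ or the noise law. It has three steps.

1. *Lifting.* We lift a trace to the statistics
$$S_\Phi=\Phi(u_1,u_2,u_3)\,Y_1^1Y_2^2Y_3^1 .$$
At resolution $M$ we use the space $\mathcal K_M$ of kernels
$$\Phi(u)=\chi(u_1)\chi(u_2)\chi(u_3)\sum_q\alpha_qe^{2\pi iq\cdot u}.$$
The sum is over $q\in\mathbb Z^3$ with $M/C_1\le|q_1|,|q_2|\le C_1M$ and $|q_3|\le C_1M$, where $C_1$ is a large constant depending on $I$ and $\tau$. We set $\|\Phi\|=\|\alpha\|_{\ell^2}$ and write $\mathcal R_f\Phi$ for the response. A *probe* for a function $w(t,v)$ is a kernel whose response is close to $w$.

2. *Calibration.* Translating or dilating the time stamps acts on responses in a known way, whatever the path. We search for kernels whose responses obey the same algebraic and differential identities as $e^{it}$ and $v$. These identities can be tested on the data, and they yield the low frequencies of $f$.

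3. *Refinement.* Expand $f$ in wave packets of duration $1/J$ and frequency at most $J^2$. Estimating one coefficient directly would require $(T,V)$ to accuracy $J^{-2}$. The product of a coefficient with the conjugate of a neighboring one requires accuracy only $J^{-1}$. We estimate these products using probes, and recover the phases by averaging over a two-dimensional grid.

**Algorithm 1** Path Recovery

**Input:** $N$ traces with at least twelve fixes each.
**Output:** An estimate $\hat f$.

1. Calibrate on half of the traces to estimate the frequencies $|k|\le Q^8$. Shift the estimate by a uniformly random angle.
2. For $J=2Q^4,4Q^4,\dots$, compute probes of resolution $JQ$ from the current estimate. Use them on fresh traces to estimate the frequencies $J^2/4<|k|\le J^2$.
3. Stop slightly below $J=N^{1/(12\beta+6)}$, as specified in the proof of Theorem 4.5.

## 4. ANALYSIS

### 4.1 Recovering the Path Using Probes

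We first show that probes exist and bound their norm (Theorem 4.2). Lemmas 4.3 and 4.4 then analyze calibration and refinement. We rely on the following inequality of Lust-Piquard [20], in which $\|\cdot\|_p$ is the Schatten norm.

**THEOREM 4.1 (NONCOMMUTATIVE KHINTCHINE INEQUALITY).** *Let $2\le p<\infty$. Let $A_k$ be finitely many Hilbert–Schmidt operators, and let $g_k$ be independent standard real or complex Gaussians. Then $(\mathbb E\|\sum_k g_kA_k\|_p^p)^{1/p}$ is at most $C_p$ times the larger of the $p$-norms of the block row and the block column formed by the $A_k$.*

We use it in iterated form [4, 13]. Consider a finite sum

$$\sum_{\mathbf k,\mathbf k'}\ \prod_{i=1}^r\Big(\xi^{(i)}_{k_i}\overline{\xi^{(i)}_{k_i'}}-\delta_{k_ik_i'}\Big)A_{\mathbf k\mathbf k'}\tag{3}$$

with independent families $\xi^{(i)}$ of standard complex Gaussians. A *flattening* is the block operator obtained by assigning each of the $2r$ indices either to the rows or to the columns. The $L^p$ norm of the Schatten $p$-norm of (3) is at most $C_{p,r}$ times the largest $p$-norm of a flattening.

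Indeed, by Jensen's inequality we may replace $\delta_{kk'}$ by $\tilde\xi_k\overline{\tilde\xi_{k'}}$, where $\tilde\xi$ is an independent copy. Each factor then becomes $g_k\overline{g'_{k'}}+g'_k\overline{g_{k'}}$, where $g,g'=(\xi\pm\tilde\xi)/\sqrt2$ are independent. Now apply Theorem 4.1 $2r$ times.

Let $\Pi_M$ be the projection of $L^2(\mathbb T\times\mathbb R)$ onto the frequencies $(n,\omega)\in[-M,M]^2$. Put $R_M=M^{2\beta+1}Q^{\beta+1}$.

**THEOREM 4.2 (EMBEDDING IN EXPECTATION).** *Let $f$ follow (1). With high probability, for every power of two $M\in[Q,N]$ there is a linear map $\Lambda:L^2(\mathbb T\times\mathbb R)\to\mathcal K_M$ such that $\|\Lambda\|\le R_M$ and*
$$\|\mathcal R_f\Lambda w-\Pi_Mw\|_{L^2(\mathbb T\times I)}\le N^{-1}\|w\|\qquad\text{for all }w.$$

PROOF. *A matched filter.* Let $\mu\le N^2$ be an integer exceeding a large constant multiple of $Q$. Put $(M_1,M_2,M_3)=(\mu,\mu,Q)$ and $(d_1,d_2,d_3)=(1,2,1)$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the sets of integers in $[\mu,2\mu]$, $[-2\mu,-\mu]$ and $[Q,2Q]$. For $w\in L^2(\mathbb T\times I'')$ define

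$$h_i(s)=\sum_{k\in\Gamma_i}a_k^{-1}\overline{\xi_k^{d_i}}e^{-iks},\qquad \mathcal Bw(u)=\int w(z')\prod_{i=1}^3h_i(z'(u_i))\,dz'.$$

The response of the kernel $\chi^{\otimes3}\mathcal Bw$ is $Hw$, where $H$ is the integral operator on $L^2(\mathbb T\times I'')$ with kernel

$$H(z,z')=\prod_{i=1}^3\ \sum_{k\in\mathbb Z,\ k'\in\Gamma_i}\frac{a_k}{a_{k'}}\,\xi^{d_i}_k\overline{\xi^{d_i}_{k'}}\,e^{i(kt-k't')}\,\check\chi(kv-k'v').\tag{4}$$

If $k/k'\notin[1/C,C]$, then $|kv-k'v'|\ge c(|k|+Q)$. By (2) these terms are negligible in total, and we delete them. The three factors then involve disjoint families of independent complex Gaussians.

*The mean.* Only terms with $k=k'$ survive in $\mathb E H$. Hence $\mathbb EH$ is the restriction of a convolution operator with symbol

$$\Sigma(n,\omega)=2\pi\sum_{\mathbf k\in\Gamma_1\times\Gamma_2\times\Gamma_3:\ k_1+k_2+k_3=n}p_{\mathbf k}(\omega),$$

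where $p_{\mathbf k}$ is the density of $\mathbf k\cdot u$ under the measure $\chi^{\otimes3}du$. There are $O(\mu Q)$ terms, and $|p_{\mathbf k}^{(j)}|\le C_j\mu^{-j-1}$. So $|\partial_\omega^j\Sigma|\le C_jQ\mu^{-j}$.

If $|n|,|\omega|\le\mu/20$, there are at least $c\mu Q$ terms. Each is at least $c/\mu$, because for $u_2\in[0.49,0.51]$ and any $u_3$, the solution $u_1$ of $\mathbf k\cdot u=\omega$ lies in $[1/4,3/4]$. Thus $\Sigma\ge cQ$ on this square.

Let $\Sigma^\dagger$ be the Fourier multiplier $\psi(n/\mu,\omega/\mu)/\Sigma(n,\omega)$, where $\psi$ is smooth, supported in $[-1/20,1/20]^2$ and equal to one on $[-1/40,1/40]^2$. It has norm $O(1/Q)$, and its kernel decays faster than any power of $\mu|v-v'|$.

*The fluctuation.* We claim that, with probability $1-O(1/N)$,

$$\|H-\mathbb EH\|\le Q^{2/3}.\tag{5}$$

In the Fourier basis for $t$, rows are indexed by $(n,v)$ and columns by $(n',v')$. A term of (4) contributes only where $n=\sum k_i$ and $n'=\sum k_i'$, and its coefficient is at most $C\prod_i|\check\chi(k_iv-k_i'v')|$ in modulus.

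Write each $\xi_k\overline{\xi_{k'}}$ as $\delta_{kk'}$ plus its centered part, and expand. Let $S_0$ be the set of factors in which $\delta$ is chosen. Each choice $S_0\ne\{1,2,3\}$ gives a sum of the form (3). Fix one of its flattenings. Let $S_r$ consist of $S_0$ and the factors with both indices assigned to the rows. Define $S_c$ likewise for the columns. Then $S_r\cap S_c=S_0$. For a set $S$, let $\pi(S)$ and $\operatorname{mx}(S)$ be the product and the maximum of the $M_i$ with $i\in S$, both equal to one if $S$ is empty.

We bound a row sum of absolute values. For fixed $v'$, a factor with one free index sums to $O(1)$, and a factor $i\in S_c$ sums to $O(M_i)$. For the largest factor in $S_c$, the constraint $\sum k_i=n$ determines $k_i$, so it sums to $O(1)$ instead. Finally, the decay of $\check\chi$ in the largest factor of $S_r$ makes the integral over $v'$ of order $1/\operatorname{mx}(S_r)$. Every row sum is therefore at most

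$$\frac{C\,\pi(S_c)}{\operatorname{mx}(S_c)\operatorname{mx}(S_r)} .$$

Column sums obey the same bound with $r$ and $c$ exchanged. By the Schur test, the squared norm of the flattening is at most $Cg(S_r)g(S_c)$, where $g(S)=\pi(S)/\operatorname{mx}(S)^2$.

Now $g(\{1,2,3\})=Q$, and $g(S)\le1$ for every other $S$. Since $S_r\cap S_c\ne\{1,2,3\}$, the flattening has norm $O(\sqrt Q)$. Its Hilbert–Schmidt norm is at most $N^C$, so the $p$th power of its $p$-norm is at most $C_pN^{2C}Q^{p/2}$. Markov's inequality with a large constant $p$ proves (5).

*The norm of the kernel.* Let $\chi_1$ be a smooth cutoff supported in $(0,1)$ and equal to one on the support of $\chi$. The quadratic form $\|\chi_1^{\otimes3}\mathcal Bw\|^2$ has a kernel of the form (4), with $k,k'\in\Gamma_i$, with $\chi_1^2$ in place of $\chi$, and with weights $(a_ka_{k'})^{-1}$. The same estimates, now including the term $S_0=\{1,2,3\}$, give

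$$\|\chi_1^{\otimes3}\mathcal Bw\|^2\le C(\mu^2Q)^{2\beta+1}Q\,\|w\|^2.\tag{6}$$

Suppose $\mu$ is within a constant factor of $M$. If $C_1$ is large enough, the Fourier coefficients of $\chi_1^{\otimes3}\mathcal Bw$ outside the index set of $\mathcal K_M$ are negligible. So, up to a negligible error, $\chi^{\otimes3}\mathcal Bw$ is an element of $\mathcal K_M$ whose norm is bounded by (6).

*Iteration.* Start with $w_0=\zeta\Pi_Mw$ and $\mu=CM$. Then $w_0$ is supported in $\mathbb T\times I'$, and its spectrum outside $[-\mu/40,\mu/40]^2$ is negligible. Here and below, errors are relative to $\|w\|$.

Put $\tilde w=\mathbf 1_{I''}\Sigma^\dagger w_0$. The truncation to $I''$ is negligible, so $(\mathbb EH)\tilde w=w_0$ up to a negligible error. By (5), the residual $w_1=\zeta(w_0-H\tilde w)$ has norm $O(Q^{-1/3})\|w\|$. On $\mathbb T\times I$ we have $w_0=H\tilde w+w_1$.

The truncated formula (4) has only frequencies $O(\mu)$ in $(t,v)$. So $w_1$ has the same two properties as $w_0$, with $\mu$ replaced by $C\mu$. After $\lceil4/\tau\rceil$ rounds the residual is $O(N^{-4/3})\|w\|$, and $\mu$ has grown by only a constant factor. Let $\Lambda w$ be the sum of the kernels used. By (6), $\|\Lambda\|\le CM^{2\beta+1}Q^\beta\le R_M$. A union bound over the $O(\log N)$ values of $\mu$ finishes the proof. □

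Takens' theorem says that a hidden state is some function of noiseless delay coordinates. Theorem 4.2 says that, for a typical path, every band-limited function of the hidden state is almost exactly a cubic form in the delay coordinates. Since the form is linear in each fix, noise causes no bias. The next lemma finds the first probes without knowing $f$.

**LEMMA 4.3.** *Let $m\ge12$. From $\lfloor N/2\rfloor$ traces one can compute an estimate that, with high probability, is within $\preceq N^{-1/4}$ of some shift of $f_{\le Q^8}$.*

PROOF. See Appendix A. □

**LEMMA 4.4.** *There is $\kappa_0$, independent of $\tau$, such that with high probability $f$ has the following property for every power of two $J\in[Q^4,N^{1/4}]$. Suppose we are given $\hat f$ with $\|\hat f-f_{\le JQ^2}\|\le\eta$, where $\eta\ge1/N$ and*
$$\delta:=J^{6\beta+3}N^{-1/2}+J^{\beta+7/2}\eta\le Q^{-\kappa_0}.$$
*Then $\lfloor N/\log_2N\rfloor$ fresh traces suffice to estimate the part of $f$ with $J^2/4<|k|\le J^2$ with error $\preceq J^{-2\beta}\delta$, except with probability $1/Q$.*

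PROOF. See Appendix B. □

Together these lemmas give our main result.

**THEOREM 4.5.** *In the model of Section 2, let $\beta\ge2$, $D\ge2$ and $m\ge12$. For every $\varepsilon>0$ there is an estimator, depending on neither $\rho$ nor the noise law, such that with high probability over the path and the traces,*
$$\operatorname{dist}(\hat f,f)\le N^{-\beta/(6\beta+3)+\varepsilon}.$$

PROOF. After the random shift in Algorithm 1, the output of Lemma 4.3 estimates a shifted copy of $f$ that again has law (1). We rename this copy $f$ and shift $\rho$ accordingly, which preserves our assumptions.

Let $e_J$ be the error on the frequencies $|k|\le J^2$ after stage $J$, so that $e_{Q^4}\preceq N^{-1/4}$. Stage $J$ needs only the output of stage $J'$, the least power of two with $J'\ge\max(Q^4,Q\sqrt J)$. Since $Q\le J^{1/4}$, iterating $J\mapsto J'$ reaches $Q^4$ in $O(\log(1/\tau))$ steps. Put

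$$\Delta(J)=J^{4\beta+3}N^{-1/2}+J^3N^{-1/4},\qquad J_*=N^{1/(12\beta+6)}.$$

Since $J'\preceq\sqrt J$, we have $J^{3/2}\Delta(J')\preceq\Delta(J)$. Since $\beta\ge2$, we also have $J^{2\beta}\Delta(J)\le2J/J_*$ for $J\le J_*$.

Suppose $e_{J'}\le A\Delta(J')$ with $A\ge1$, and take $\eta=A\Delta(J')$. Then

$$\delta\le J^{2\beta}\big(J^{4\beta+3}N^{-1/2}+J^{3/2}\eta\big)\preceq AJ^{2\beta}\Delta(J).$$

If $\delta\le Q^{-\kappa_0}$, stage $J$ therefore adds an error $\preceq A\Delta(J)$. Each step $J'\to J$ thus loses a fixed power of $Q$, which also absorbs the sum over earlier stages.

By induction there is $\kappa$, independent of $\tau$, such that $A_0=Q^{\kappa\log(1/\tau)}$ has the following property. For all $J\le J_*/A_0^2$, the hypothesis of Lemma 4.4 holds and $e_J\le A_0\Delta(J)$. The stages fail with total probability $O(Q^{-1}\log N)$.

Stop at the largest such $J$. Both $e_J$ and $\|f_{>J^2}\|$ are $\lesssim J^{-2\beta}$, and
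$$J^{-2\beta}=N^{-\beta/(6\beta+3)+O(\tau\log(1/\tau))}.$$
It remains to choose $\tau$ small enough. □

The exponent has a simple interpretation. To reach frequency $K$, we measure products of two coefficients, each of size $K^{-\beta-1/2}$. This takes $K^{4\beta+2}$ samples. Probes of resolution $\sqrt K$ inflate the variance by a further factor $K^{2\beta+1}$, for a total of $K^{6\beta+3}$.

### 4.2 Optimality of the Exponent

**THEOREM 4.6.** *In the model of Section 2, fix any $m$. Let the noise be $\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma>0$. Let $T$ be uniform, and let $V$ be independent of $T$, with a density $\rho_0$ that is supported in $I$ and infinitely differentiable on $\mathbb R$. For every $\varepsilon>0$ and every estimator, even one that knows these distributions, with high probability*
$$\operatorname{dist}(\hat f,f)\ge N^{-\beta/(6\beta+3)-\varepsilon}.$$

PROOF. See Appendix C. □

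The density proportional to $\exp\!\big(-1/((v-v_-)(v_+-v))\big)$ is smooth and log-concave. It therefore satisfies the hypotheses of both Theorems 4.5 and 4.6.

## 5. VARIATIONS

### 5.1 Smoothing a Query Trajectory

A query is one more trace from the same model, with $\ell$ fixes. Choose $(\hat t,\hat v)$ in a grid of mesh $1/N$ in $\mathbb T\times I$ to minimize $\sum_j|Y_j-\hat f(t+vu_j)|^2$. Output $\hat x_j=\hat f(\hat t+\hat vu_j)$.

**COROLLARY 5.1.** *Under the assumptions of Theorem 4.5, suppose that the noise in the query satisfies $|\epsilon_j|\le\sigma$. With high probability,*
$$\frac1\ell\sum_{j=1}^\ell|\hat x_j-f(T+Vu_j)|^2\le\frac{C\sigma^2\log N}{\ell}+N^{-2\beta/(6\beta+3)+3\varepsilon}.$$

PROOF. Let $x$ be the vector of true positions. Let $x^*$ be the candidate given by the grid point nearest to the true parameters, after the optimal shift. Averaging over the stamps gives
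$$\mathbb E|x^*-x|^2/\ell\le C\operatorname{dist}(\hat f,f)^2+C\|f'\|_\infty^2N^{-2}.$$
Minimality gives $|\hat x-x|^2\le|x^*-x|^2+2\langle\epsilon,\hat x-x^*\rangle$. By Hoeffding's inequality and a union bound over the grid, the inner product is at most $C\sigma\sqrt{\log N}\,|\hat x-x^*|$ with high probability. Hence $|\hat x-x|^2\le C|x^*-x|^2+C\sigma^2\log N$, and Markov's inequality finishes the proof. □

### 5.2 Fixed Sampling Schedules

**PROPOSITION 5.2.** *In the setting of Theorem 4.6, suppose instead that all traces use the same deterministic stamps, for example equally spaced ones. Then every estimator has $\operatorname{dist}(\hat f,f)\ge(\log N)^{-C}$ with high probability, where $C$ depends only on $\beta,m,D$.*

PROOF. See Appendix C. □

## 6. CONCLUSION

Short, noisy, irregularly timed traces determine a typical smooth closed path at a polynomial rate, even when positions, speeds and the noise law are unknown. In our model the optimal exponent is one third of the regression exponent. Natural next steps are to treat road networks, to let the speed factor vary within a trace, to reduce the number of fixes, and to replace the calibration search by a polynomial-time procedure.

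# APPENDIX

## A. PROOF OF LEMMA 4.3

Let $P_n$ be the Chebyshev polynomials of the interval $I'$. Thus $P_0=1$, $P_1$ is affine, $P_{n+1}=2P_1P_n-P_{n-1}$, and $|P_n|\le1$ on $I'$. Put $M=Q^{19}$.

A *candidate* is a family of kernels in $\mathcal K_M$, each of norm at most $QR_M$, with responses $\psi$ and $\phi_{jn}$ for $0\le j,n\le Q^9$. Write $\phi=\phi_{10}$. The intended responses are $\psi=v$ and $\phi_{jn}=e^{ijt}P_n(v)$.

Integration by parts gives, for any smooth kernel supported in $(0,1)^3$,

$$v\partial_t\mathcal R_f\Phi=-\mathcal R_f\Big(\sum_i\partial_i\Phi\Big),\qquad v\partial_v\mathcal R_f\Phi=-\mathcal R_f\Big(\sum_i\partial_i(u_i\Phi)\Big).\tag{7}$$

In particular, the responses of any candidate and their first two derivatives are uniformly $\preceq1$. We test the relations

$$v\partial_t\psi=0,\qquad v\partial_v\psi=\psi,\tag{8}$$

$$v\partial_t\phi=i\psi\phi,\qquad v\partial_v\phi=0,\qquad|\phi|^2=1,\tag{9}$$

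$$\phi_{00}=1,\quad\phi_{01}=P_1(\psi),\quad\phi_{0,n+1}=2P_1(\psi)\phi_{0n}-\phi_{0,n-1},\quad\phi_{j+1,n}=\phi\,\phi_{jn}.\tag{10}$$

*Testing the relations.* By (7), the residual of each relation is the response of a known statistic of six fixes. Evaluate it on fixes 1–6 and multiply by its conjugate on fixes 7–12. The product is an unbiased estimate of the squared $L^2(\rho)$ norm of the residual.

All these products are linear combinations of $\preceq1$ fixed statistics, with coefficients and second moments $\preceq1$. Apply Chebyshev's inequality to the fixed statistics, using half of the available traces. With high probability, all squared norms, and also $\mathbb E\psi(T,V)$, are estimated within $\preceq N^{-1/2}$, simultaneously for all candidates.

*Choosing a candidate.* By Markov's inequality for polynomials, the derivatives of order $r$ of $\zeta e^{ijt}P_n$ are $O(Q^{18r})$. So $\Pi_M$ changes these functions, and $\zeta v$, only negligibly. Theorem 4.2 then gives a candidate within $O(1/N)$ of the intended responses in $L^2(\mathbb T\times I)$. Interpolating with the bound on second derivatives, its first derivatives are within $\preceq N^{-1/2}$ of the intended ones.

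Call a candidate *feasible* if all its estimated squared residuals are at most $Q^\kappa N^{-1/2}$, and its estimate of $\operatorname{Re}\mathbb E\psi$ is at least $v_-/2$. For a suitable $\kappa$, the candidate just described is feasible. Choose a feasible candidate with the smallest estimate of $\operatorname{Re}\mathbb E\psi$.

*Identifying its responses.* Write $\approx$ for equality up to $\preceq N^{-1/4}$ in $L^2(\rho)$. The chosen candidate satisfies (8)–(10) in this sense. The norm is equivalent to that of $L^2(\rho_0(v)\,dt\,dv)$. This product measure satisfies a Poincaré inequality, because one-dimensional log-concave measures do [6].

By (8), $\nabla(\psi/v)\approx0$, so $\psi\approx\lambda v$ for a constant $\lambda$. By (9), $\partial_t\phi\approx i\lambda\phi$. Expanding $\phi=\sum_k\phi^{(k)}(v)e^{ikt}$ gives
$$\sum_k|k-\lambda|^2\|\phi^{(k)}\|^2_{L^2(\rho_0)}\preceq N^{-1/2}.$$
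Since $|\phi|^2\approx1$, there is an integer $k$ with $\lambda\approx k$ and $\phi\approx\phi^{(k)}e^{ikt}$. The remaining relations in (9) show that $\phi^{(k)}\approx e^{it_0}$ for some real $t_0$. Feasibility forces $k\ge1$, and minimality then forces $k=1$.

By (10), the errors $\phi_{0n}-P_n(v)$ satisfy the Chebyshev recurrence with forcing terms $\approx0$. The fundamental solutions of this recurrence grow at most linearly on $I'$, so $\phi_{0n}\approx P_n(v)$. In the last relation of (10), errors add, because $|e^{i(t+t_0)}|=1$. Hence
$$\phi_{jn}\approx e^{ij(t+t_0)}P_n(v)\qquad\text{for all }j,n.$$
Shifting $f$ and $\rho$, we may assume that $t_0=0$.

*Recovering the path.* Define $\nu$ by $\int\nu(s)h(s)\,ds=\mathbb E[\chi(u)h(T+Vu)]$. It is a mixture of translated and dilated copies of $\chi$, so it is smooth. By our assumption on $\rho$, it is bounded below.

For $0\le j\le2Q^8$, expand $e^{ijvu}=\sum_n\alpha_n(ju)P_n(v)$. Here $|\alpha_n|\le2$, and the terms with $n>Q^9$ are negligible. Let $\Phi_{jn}$ be the chosen kernels. The statistic
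$$Y_4\,\chi(u_4)\sum_{n\le Q^9}\alpha_n(ju_4)\,S_{\Phi_{jn}}$$
has mean within $\preceq N^{-1/4}$ of $\int\nu fe^{ijs}ds$, and second moment $\preceq1$. Omitting $Y_4$ gives the same conclusion for $\int\nu e^{ijs}ds$.

Averaging over the remaining traces, we estimate $(\nu f)_{\le2Q^8}$ and $\nu$ uniformly within $\preceq N^{-1/4}$. Divide the first estimate by the second, and keep the frequencies $|k|\le Q^8$. The Fourier coefficients of $1/\nu$ beyond $Q^8$ are negligible, so the result is within $\preceq N^{-1/4}$ of $f_{\le Q^8}$. □

## B. PROOF OF LEMMA 4.4

*Computing the probes.* Put $M=JQ$. For $\Phi\in\mathcal K_M$ and $z\in\mathbb T\times I$,
$$\mathcal R_f\Phi(z)=\sum_q\alpha_q\prod_{i=1}^3F_i(q_i),\qquad F_i(q)=\int\chi(u)e^{2\pi iqu}f^{d_i}(z(u))\,du .$$

Frequencies of $f$ above $MQ$ contribute negligibly. For $i=1,2$, so do frequencies below $cM$. By Bessel's inequality and (2), $F_1$ and $F_2$ have $\ell^2$ norm $\lesssim M^{-\beta}$ on their index ranges, and $F_3$ has norm $\lesssim1$. Replacing $f$ by $\hat f$ changes each by $O(\eta)$. Also $\eta\le M^{-\beta}$ if $\kappa_0\ge\beta$. Therefore $\|\mathcal R_f-\mathcal R_{\hat f}\|\lesssim M^{-\beta}\eta$.

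Choose $\hat\Lambda$ of norm at most $R_M$ to minimize $\|\mathcal R_{\hat f}\hat\Lambda-\Pi_M\|$, viewed as an operator into $L^2(\mathbb T\times I)$. By Theorem 4.2, the operator $\mathcal E=\mathcal R_f\hat\Lambda-\Pi_M$ satisfies

$$\|\mathcal E\|\le N^{-1}+2R_M\|\mathcal R_f-\mathcal R_{\hat f}\|\preceq J^{\beta+1}\eta.\tag{11}$$

*Wave packets.* Fix a smooth real function $\gamma$, supported in $(-1,1)$, with $\sum_{b\in\mathbb Z}\gamma(x-b)^2=1$. For $b\in\mathbb Z$ and $0\le n<2J$, put $s_n=\pi n/J$ and
$$g_{bn}(s)=(2J)^{-1/2}\sum_k\gamma(k/J-b)e^{ik(s-s_n)}=e^{ibJ(s-s_n)}g_{00}(s-s_n).$$
These functions form a Parseval frame. For all $j$ and $A$,

$$|g_{00}^{(j)}(s)|\le C_{j,A}J^{j+1/2}(1+J|s|)^{-A}\qquad(|s|\le\pi).\tag{12}$$

A *packet* is a triple $a=(d,b,n)$. Write $g_a=g_{bn}$, $c_a=\langle f^d,g_a\rangle$ and $\lambda_a=(bJ)^{-2\beta-1}$. Let $L=\lceil\log^2N\rceil$. For $1\le B\le J/L$, the *cell* $(B,n)$ consists of the packets with this $n$ and with $BL\le b<(B+1)L$. The cells form a rectangular grid. A *link* is an ordered pair $e=(a,a')$ of packets in the same or adjacent cells.

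Each $c_a$ is complex Gaussian with variance of order $\lambda_a$. Coefficients whose values of $b$ differ pairwise by at least two are independent. So with high probability, for all $J$, every packet has $|c_a|^2\lesssim\lambda_a$, and every cell contains a packet with $|c_a|^2\ge c\lambda_a$. We now fix an $f$ that has these properties and satisfies (2) and Theorem 4.2.

*Link statistics.* Fix a nonzero smooth $\chi_0\ge0$ supported in $[1/3,2/3]$. Put $w_n(z)=\zeta(v)\chi_0((s_n-t)/v)$, with $s_n-t$ taken in $[0,2\pi)$. Then $p_n=\mathbb Ew_n(T,V)$ lies between positive constants. For a link $e=(a,a')$, define

$$W_e(z;u,u')=\frac{v^2}{4\pi^2}\,w_n(z)\,\chi(u)\chi(u')\,\overline{g_a(z(u))}\,g_{a'}(z(u')),$$

$$Z_e=Y_4^d\,Y_5^{d'}\,S_{\hat\Lambda W_e(\cdot\,;u_4,u_5)},\qquad G_e=p_nc_a\overline{c_{a'}} .$$

We claim that, for all coefficients $\alpha_e$,

$$\mathbb E\Big|\sum_e\alpha_eZ_e\Big|^2\lesssim R_M^2\sum_e|\alpha_e|^2,\qquad|\mathbb EZ_e-G_e|\preceq\frac{\delta}{J}\,\lambda_a .\tag{13}$$

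For the first bound, treat each pair $(d,d')$ separately. The second moment is $\lesssim R_M^2\|\sum_e\alpha_eW_e\|^2_{L^2}$. For fixed $z$, the functions $\overline{g_a}\otimes g_{a'}$ belong to a Parseval frame, so the integral over $(u,u')$ is $O(\sum|\alpha_e|^2)$.

For the second bound, abbreviate $W=W_e(\cdot\,;u,u')$. We have
$$\mathbb EZ_e=\mathbb E_{z\sim\rho}\iint(\Pi_MW+\mathcal EW)(z)\,f^d(z(u))f^{d'}(z(u'))\,du\,du'.$$

The oscillating factor in $W$ has frequency $O(LJ+J^2|u-u'|)$ in $z$. By (12), its amplitude decays faster than any power of $1+J|u-u'|$. So derivatives of $W$ of order $j$ are $O(J(LJ)^j)$, and $\Pi_MW-W$ is negligible. When $w_n(z)\ne0$, both packets are negligible outside the arc $z([1/4,3/4])$, on which $\chi=1$. Changing variables shows that the term with $\Pi_M$ equals $G_e$, up to a negligible error.

In the term with $\mathcal E$, we may discard the frequencies of $f$ below $cbJ$. To see this, note that $w\mapsto\mathcal Ew(z)$ is a linear functional of norm at most $N^C$, so we may integrate over $u$ first. For $z'\in\mathbb T\times I'$, the integral
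$$\int\chi(u)\overline{g_a(z'(u))}\,f^d_{\le cbJ}(z(u))\,du$$
is negligible, because the frequencies of its two oscillating factors differ by at least $cJ$. The same holds for $u'$.

By (12), $\|W\|_{L^2(dz)}\le CJ^{1/2}(1+J|u-u'|)^{-2}$. Using (2) and $b\le2J$, the term with $\mathcal E$ is therefore
$$\lesssim(bJ)^{-2\beta}J^{-1/2}\|\mathcal E\|\lesssim\lambda_aJ^{3/2}\|\mathcal E\| .$$
Together with (11), this proves (13).

*First estimates.* Split the fresh traces into batches $0,1,\dots,r$ of equal size, where $r=\lceil1/\tau\rceil$. On batch 0 use the median of means [19]. From $n'$ samples with variance $s^2$, it has error $O(s\sqrt{\log N/n'})$, except with probability $N^{-2}$.

Since $R_MN^{-1/2}\preceq\delta\lambda_a$, we obtain estimates with $|G_e^0-G_e|\preceq\delta\lambda_a$ for all links. The statistics $S_{\hat\Lambda w_n}$ similarly give $|p_n^0-p_n|\preceq\delta$. We condition on these bounds. By taking $\kappa_0$ large, we make every quantity below that is $\preceq\delta$ smaller than $1/Q$.

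In each cell, let the *pilot* be the packet $a$ that maximizes $|G^0_{aa}|$. Pilots satisfy $|c_a|^2\ge c\lambda_a$. So on the grid edges $e=(a,a')$ joining pilots, $|G_e^0/G_e-1|\preceq\delta$.

Choose real arguments $\omega_e$ of the $G_e^0$ whose signed sum around every grid square has modulus less than $\pi$. If $\vartheta_a$ denotes an argument of $c_a$, one such choice is

$$\omega_e=\vartheta_a-\vartheta_{a'}+\operatorname{Arg}(G_e^0/G_e).\tag{14}$$

Any other choice differs from this one by a $2\pi\mathbb Z$-valued function with zero circulation, which on a rectangle is a gradient. Thus (14) holds for our choice too, with suitable arguments $\vartheta_a$.

*Synchronizing the phases.* Summing the $\omega_e$ along one grid path would lose a power of $J$. We therefore remove their bias and average over a flow. Let $G_e^i$ be the mean of $Z_e$ on batch $i$, and put $x_e^i=G_e^i/G_e^0-1$. Define

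$$\hat\omega_e=\omega_e+\operatorname{Im}\sum_{j=1}^r\frac{(-1)^{j+1}}{j}\,x_e^1\cdots x_e^j .$$

The batches are independent, so the mean of the sum is a Taylor polynomial of $\log(1+\mathbb Ex_e^1)$. Its remainder is $O(1/N)$. By (13) and (14),

$$|\mathbb E\hat\omega_e-(\vartheta_a-\vartheta_{a'})|\preceq\delta/J.\tag{15}$$

Also by (13), $\operatorname{Var}(\sum_e\alpha_ex_e^i)\preceq\delta^2\sum_e|\alpha_e|^2$ and $\mathbb E|x_e^i|^2\le1$. Reveal the batches one at a time, and apply these two bounds to each martingale difference of each product. For real $\alpha_e$ this gives

$$\operatorname{Var}\Big(\sum_e\alpha_e\hat\omega_e\Big)\preceq\delta^2\sum_e\alpha_e^2.\tag{16}$$

Let $a_0$ be the pilot of cell $(1,0)$. Its frequencies are below $JQ^2$. So $\hat f$ gives an estimate $\hat\vartheta_{a_0}$ of its phase, with error $\lesssim J^{\beta+1/2}\eta\le\delta$ modulo $2\pi$.

Effective resistances in an $n\times n$ grid are $O(\log n)$ [9], and our grid has aspect ratio $O(L)$. So for every pilot $a$ there is a unit flow $\alpha$ from $a$ to $a_0$ with $\sum\alpha_e^2\lesssim1$. There are $O(J^2)$ edges, so $\sum|\alpha_e|\lesssim J$. By (15) and (16), the estimate
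$$\hat\vartheta_a=\hat\vartheta_{a_0}+\sum_e\alpha_e\hat\omega_e$$
satisfies $\mathbb E|e^{i\hat\vartheta_a}-e^{i\vartheta_a}|^2\preceq\delta^2$.

*Synthesis.* For a pilot $a$ and any other packet $a'$ in its cell, set
$$\hat c_a=|G^0_{aa}/p_n^0|^{1/2}e^{i\hat\vartheta_a},\qquad\hat c_{a'}=\overline{G^0_{aa'}/(p_n^0\hat c_a)} .$$
Every packet then has $\mathbb E|\hat c_a-c_a|^2\preceq\delta^2\lambda_a$.

The frequencies $J^2/4<k\le J^2$ depend only on the $O(J^2)$ packets with $J/4\le b\le J$, and negative frequencies follow by conjugation. Frame synthesis has norm one, so the expected squared error is
$$\preceq J^2\cdot\delta^2J^{-4\beta-2}=\delta^2J^{-4\beta}.$$
Markov's inequality completes the proof. □

## C. PROOFS OF THEOREM 4.6 AND PROPOSITION 5.2

Extra fixes can only help, so assume $m\ge3$. Put $K=N^{1/(6\beta+3)}$ and fix a constant $B$. Let $\Psi_f(u,y)$ be the density of one trace with respect to the product of $du$ and the law of pure noise. Norms of densities are $L^2$ norms for this product measure.

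**Claim.** *Apart from a set of probability $o(1)$, the paths with $\|f\|_\infty\le B$ can be partitioned into $e^A$ classes, where $A\preceq K$, so that $\|\Psi_f-\Psi_g\|^2\preceq K/N$ within each class.*

*Reduction to moments.* For a multi-index $\alpha=(\alpha_{jd})$, put
$$\mathcal M^f_\alpha(u)=\mathbb E_{T,V}\prod_{j,d}f^d(T+Vu_j)^{\alpha_{jd}}.$$
The Hermite expansion of a Gaussian likelihood ratio gives

$$\|\Psi_f-\Psi_g\|^2=\sum_\alpha\frac{\sigma^{-2|\alpha|}}{\alpha!}\|\mathcal M_\alpha^f-\mathcal M_\alpha^g\|^2_{L^2(du)}.\tag{17}$$

For paths bounded by $B$, the terms with $|\alpha|>p_0=C\log N/\log\log N$ sum to at most $N^{-2}$. The number of remaining $\alpha$ is polylogarithmic. Every factor $C^{p_0}$ is $\lesssim1$, and so is $|\alpha|!/\alpha!$. It therefore suffices to approximate each $\mathcal M^f_\alpha/\sqrt{p!}$, where $p=|\alpha|\le p_0$.

*Wick expansion.* Expectations over $f$ below are under the unconditioned law (1). We use two facts from [16]:

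- A product of centered, jointly Gaussian variables is a sum over partial pairings. Each term is the product of the covariances of the pairs, times the Wick product of the unpaired variables.
- A Wick polynomial of degree $q$ satisfies
$$\mathbb E\Big|\sum_{\mathbf k}h(\mathbf k)\,{:}\prod_{i=1}^q\xi^{d_i}_{k_i}{:}\Big|^2\le q!\sum_{\mathbf k}|h(\mathbf k)|^2.\tag{18}$$

At most $\binom pq\sqrt{(p-q)!}$ pairings leave $q$ variables unpaired. So the sum of $\sqrt{q!}$ over all pairings is at most $2^p\sqrt{p!}$. It is thus enough to approximate each pairing's contribution with mean squared error $\lesssim q!\,K/N$.

After averaging over $T$ and $V$, a pairing contributes

$$\sum_{k_1+\dots+k_q=0}{:}\prod_ia_{k_i}\xi_{k_i}^{d_i}{:}\ \ \Theta_u(\mathbf n\cdot u).\tag{19}$$

Here $n_j$ is the sum of the $k_i$ attached to fix $j$, and
$$\Theta_u(x)=\int\rho_0(v)\prod_{\text{pairs}}\operatorname{cov}\big(v(u_j-u_{j'})\big)e^{ixv}dv,\qquad\operatorname{cov}(s)=\sum_ka_k^2e^{iks}.$$
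Only polylogarithmically many different functions $\Theta$ occur.

A smooth dyadic block of $\operatorname{cov}$ at frequency $h$ has $j$th derivative $O(h^{j-2\beta}(1+h|s|)^{-j})$. Summing over blocks gives $|s^j\operatorname{cov}^{(j)}(s)|\le C_j$ for $0<|s|\le\pi$. Since $\rho_0$ is smooth and supported away from zero, each Schwartz seminorm of $\Theta_u$ is $\lesssim1$, uniformly in $u$.

Call a fix *high* if one of its indices has $|k_i|>K$. Group the vectors $\mathbf n$ into dyadic classes with $h_j\le\max(1,|n_j|)<2h_j$. Relabel the fixes so that $|n_1|\ge|n_2|\ge\cdots$. Since $\sum n_j=0$, we have $h_2\ge h_1/(2m)$. We split (19) into three parts.

*Part I: at most one fix is high.* The Wick product factors over the independent variables with $|k|\le K$ and with $|k|>K$. All high indices belong to one fix, and their sum has modulus at most $p_0K$. Summing over them gives a Fourier coefficient, at a frequency at most $p_0K$, of a Wick monomial in the coordinates of $f_{>K}(s)$.

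So Part I is a fixed polynomial in $\lesssim K$ variables: these Fourier coefficients, and the $\xi_k^d$ with $|k|\le K$. Its degree is at most $p_0$. Its coefficients are at most $\exp((\log N)^C)$, and with high probability so are the variables. Rounding each variable to polylogarithmically many digits determines Part I up to a negligible error. This takes $\lesssim K$ bits.

*Part II: at least two fixes are high, $h_1\le N$, and $h_3\cdots h_m\le K$.* For $\mathbf n\ne0$ in such a class, write
$$\mathbf n\cdot u=x_0\Big(h_1(u_1-u_2)+\sum_{j\ge3}x_j(u_j-u_2)\Big),\qquad1\le|x_0|\le2,\quad|x_j|\le2h_j .$$
By the Schwartz bounds, every fixed derivative of $\Theta_u(\mathbf n\cdot u)$ with respect to $(x_0,x_3,\dots,x_m)$ is $\lesssim1$.

Cover the parameter set by $O(KQ^{m-1})$ cubes of side $1/Q$, and use a Taylor polynomial of degree $\lceil3/\tau\rceil$ on each. This places all the functions $u\mapsto\Theta_u(\mathbf n\cdot u)$ within $N^{-2}$ of a deterministic subspace. Over all classes and all $\Theta$, and including $\mathbf n=0$, the total dimension is $\preceq K$.

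By (18), the mean squared distance of Part II from this subspace is $\lesssim q!\,N^{-4}$. Its mean squared norm is $\lesssim q!$. So, after summing over pairings and dividing by $\sqrt{p!}$, its projection can with high probability be specified within $N^{-2}$ using $\preceq K$ bits.

*Part III: the remaining terms.* Consider the indices attached to one fix, with sum $n$. The largest has modulus at least $|n|/p_0$, and more than $K$ if the fix is high. Bound its weight $a_k^2$ accordingly and sum over the others. The total of $\prod a_{k_i}^2$ is then $\lesssim\max(1,|n|)^{-2\beta-1}$ in general, and $\lesssim\max(K,|n|)^{-2\beta-1}$ for a high fix.

A dyadic class contains $O(h_2\cdots h_m)$ vectors $\mathbf n$. Integrating over $u_1$ first gives $\int|\Theta_u(\mathbf n\cdot u)|^2du\lesssim1/h_1$. At least two fixes are high, so the class contributes to the right side of (18), integrated over $u$, an amount

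$$\lesssim q!\,\frac{h_2\cdots h_m}{h_1}\,\min(1,h_1/K)^{4\beta+2}\prod_jh_j^{-2\beta-1}\ \lesssim\ q!\,\max(h_1,K)^{-4\beta-2}(h_3\cdots h_m)^{-2\beta}.$$

In Part III, either $h_3\cdots h_m>K$ or $h_1>N$. Summing over these classes gives $\lesssim q!\,K^{-6\beta-2}=q!\,K/N$.

Classify paths by the bits recorded in Parts I and II, for all $\alpha$ with $|\alpha|\le p_0$. Markov's inequality and (17) prove the claim.

*From the claim to the theorem.* Let $\mathbb P_f$ be the law of the database. For a path bounded by $B$, the density $\Psi$ lies between $e^{-C(1+|y|)}$ and $e^{C|y|}$. Splitting at $|y|=C\sqrt{\log N}$ gives
$$\int\frac{(\Psi_f-\Psi_g)^2}{\Psi_g}\lesssim\|\Psi_f-\Psi_g\|^2+N^{-2}.$$
The traces are independent, so within a class $1+\chi^2(\mathbb P_f\|\mathbb P_g)\le e^{A'}$ with $A'\preceq K$.

Next, for any fixed curve $h$ and small $r>0$,

$$\Pr\big(\operatorname{dist}(h,f)\le r\big)\le2^{-n},\qquad n=\lfloor cr^{-1/\beta}\rfloor.\tag{20}$$

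Indeed, shifts preserve the moduli of Fourier coefficients. So for at least half of the $k\in\{1,\dots,n\}$, the modulus $|a_k\xi_k^1|$ must lie within $r\sqrt{2/n}$ of a prescribed number. These events are independent. For small $c$, each has probability at most $Crn^\beta\le1/16$. A union bound over subsets gives $2^n16^{-n/2}=2^{-n}$.

Pick a representative $g$ of each class. For $f$ in that class, the Cauchy–Schwarz inequality gives
$$\mathbb P_f(\operatorname{dist}(\hat f,f)\le r)\le e^{A'/2}\,\mathbb P_g(\operatorname{dist}(\hat f,f)\le r)^{1/2}.$$
Integrate over $f$, apply Cauchy–Schwarz again together with (20), and sum over classes:

$$\Pr\big(\operatorname{dist}(\hat f,f)\le r\big)\le\Pr(\|f\|_\infty>B)+o(1)+e^{A+A'/2}\,2^{-n/2}.\tag{21}$$

Take $r=K^{-\beta}N^{-\varepsilon}$, so that $n$ is of order $KN^{\varepsilon/\beta}$. If $\tau$ is small enough, the last term of (21) tends to zero. Letting $B\to\infty$ proves Theorem 4.6.

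For Proposition 5.2, the stamps are deterministic, so each $\mathcal M_\alpha^f$ in (17) is a single number. Only $O(p_0^{mD})$ of these numbers matter, and each has modulus at most $N$. Rounding them within $N^{-2}$ partitions the paths bounded by $B$ into classes with $A=O((\log N)^{mD+1})$ and $A'=O(1)$. Now apply (21) with $r=(\log N)^{-\beta(mD+2)}$. □
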